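# Contextual Linear Bandits under Exact Sliding-Window Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which every block of $w$ consecutive actions must be feasible, and each round offers a random menu of at most $K$ actions from an unknown distribution. The motivating case is language-model routing under a rolling budget. We compete with the optimal online policy, and no bound depends on the number of possible queries, actions or histories. For a rolling budget, we prove regret $\widetilde{\mathcal O}(d\sqrt T+dw)$, the bound previously known for one fixed menu. For an arbitrary constraint with value span $D$, we show that not knowing the menu distribution costs $\widetilde\Theta(\sqrt{DwT\log K})$ at leading order. When actions can always be dropped, this cost falls to $\widetilde\Theta(\sqrt{wT\log K})$, and to $\widetilde\Theta(\sqrt{mT})$ if the constraint orders the actions into $m\le w$ chains. The lower bounds hold even when rewards are known. Our main tool is a planner that attains the optimal leading error while sharing one stream of samples among all history states.

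## 1 Introduction

A service with a rolling budget must commit resources before it knows which requests will follow. A router sees a query, learns what each model would cost on that query, and selects a model. The cost then counts against its budget for $w$ rounds. More generally, the chosen actions must satisfy

$$
(x_{t-w+1},\ldots,x_t)\in\mathcal C\qquad\text{at every round }t .
$$

Hosseini, Abbasi-Yadkori and Vakili (2026) introduced linear bandits under such constraints. For a fixed action set, they proved regret $\widetilde{\mathcal O}(d\sqrt T+dD+w)$, where $D$ is a diameter of the history space. They point out that this theorem does not cover their routing experiment, because future queries are unknown, and they use a myopic rule there.

Random queries change the nature of the problem. The learner must now predict which opportunities its current action will block. The relevant state records the last $w-1$ query–action pairs, and it may never recur. We ask whether the optimal policy can still be learned at rate $\sqrt T$, and how the rate depends on the window.

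The answer rests on three ideas. *Order* among actions limits the shape of value functions. *Variance* stays small when two approximate value functions are compared along a good trajectory. *Memory* limits how much a history can encode about the query distribution.

We make three contributions.

**(i)** For budget-type constraints of width $m$, we prove regret $\widetilde{\mathcal O}(d\sqrt T+\sqrt{mT}+dw)$ (Theorem 4.5). A rolling budget has $m=1$, so routing with unknown queries is learnable at the fixed-menu rate.

**(ii)** For arbitrary constraints, we prove regret $\widetilde{\mathcal O}(d\sqrt T+\sqrt{DpT}+Dp^{2/3}T^{1/3})$, where $p=w\log K+d$. For budget-type constraints of any width, the factor $D$ disappears from the second term (Theorem 5.3).

**(iii)** We prove lower bounds that match the leading dependence on $D$, $w$, $K$ and $m$ (Theorem 6.1 and Corollary 6.2).

## 2 Related Work

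**Constrained bandits.** Bandits with knapsacks impose one budget on the whole horizon (Badanidiyuru et al., 2018; Agrawal and Devanur, 2016), as does the routing model of Qin et al. (2026). Their usual fluid benchmark can exceed the best online value by $\Omega(T)$ under a fixed sliding window. Contextual blocking bandits have cooldown constraints and guarantees relative to a fraction of the optimum (Basu et al., 2021). The closest work is Hosseini et al. (2026), whose history-state formulation we adopt. Like them, we use the rare-switching method of Abbasi-Yadkori et al. (2011).

**Reusable resources.** A rolling budget is a reusable resource with a deterministic usage time. Balseiro et al. (2023) bound the distance from the fluid value when demand is known. We bound the distance from the optimal policy when demand is unknown.

**Exogenous inputs.** Our model is a Markov decision process with exogenous inputs (Sinclair et al., 2023). The regret bounds of Wan et al. (2024) grow polynomially with the number of input values or an associated effective dimension. Sparse sampling removes dependence on the state space, but uses a number of samples exponential in the planning horizon (Kearns et al., 2002).

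**Planning from samples.** We borrow the total-variance argument of Azar et al. (2013), variance reduction from Sidford et al. (2018), and the combination of truncated steps with recursive estimates from Jin et al. (2024). For average reward, the anchored method of Lee et al. (2025) has error proportional to the span $D$. The optimal factor $\sqrt D$ of Zurek and Chen (2024) is proved with independent samples for each state–action pair. Here a single menu must serve as the sample for every history. Our planner attains $\sqrt D$ in this shared-sample setting, and removes that factor for budget-type constraints.

**Table 1.** Leading terms, up to factors polylogarithmic in $T$.

| Setting | Upper bound | Lower bound with known rewards |
|---|---|---|
| One fixed menu (Hosseini et al., 2026) | $d\sqrt T$ | $0$ |
| Droppable, width $2\le m\le w$ | $d\sqrt T+\sqrt{mT}$ | $\sqrt{mT}$ |
| Droppable, any width | $d\sqrt T+\sqrt{wT\log K}$ | $\sqrt{wT\log K}$ |
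| General, span $D$ | $d\sqrt T+\sqrt{D(w\log K+d)T}$ | $\sqrt{DwT\log K}$ |

Theorem 6.1 gives the parameter ranges for the lower bounds.

## 3 Problem Formulation

Let $\mathcal X$ be a set of actions, such as query–model pairs. We take $\mathcal X$ finite to avoid measurability questions. Its size enters none of our bounds. Each action has a known feature $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Write $r_\theta(x)=\langle\theta,\phi(x)\rangle$.

The set $\mathcal C\subseteq\mathcal X^w$, with $w\ge2$, and the initial history $s_1\in\mathcal X^{w-1}$ are known. At round $t$, the learner sees a menu $M_t\subseteq\mathcal X$ with $|M_t|\le K$, where $K\ge2$. The menus are independent draws from an unknown law $P$. The learner selects

$$
x_t\in A(s_t,M_t):=\{x\in M_t:(s_t,x)\in\mathcal C\}
$$

and observes $Y_t=r_{\theta^\star}(x_t)+\eta_t$. Here $\|\theta^\star\|_2\le1$, and the noise is conditionally $1$-sub-Gaussian. The next history $s_{t+1}=F(s_t,x_t)$ is formed by appending $x_t$ and deleting the oldest entry.

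Define

$$
\mathcal T_Mh(s)=\max_{x\in A(s,M)}\{r_\theta(x)+h(F(s,x))\},\qquad \mathcal Th=\mathbb E_{M\sim P}\,\mathcal T_Mh ,
$$

where $\theta$ will be clear from context. Both operators are monotone and commute with adding constants. The optimal $n$-round online value is $J_n^\theta=\mathcal T^n0$. Write $\operatorname{sp}(h)=\max h-\min h$.

**Assumption 3.1.** There is a set $\mathcal S\ni s_1$ of histories, closed under feasible moves, on which every possible menu contains a feasible action. For a known $D\ge1$ and every $\|\theta\|_2\le1$, there are $g_\theta\in\mathbb R$ and $h_\theta:\mathcal S\to\mathbb R$ with

$$
\mathcal Th_\theta=h_\theta+g_\theta,\qquad \operatorname{sp}(h_\theta)\le D .
$$

The second condition holds if $\operatorname{sp}(J_n^\theta)\le D/3$ for all $n$ (Lemma B.1). For a fixed menu, Hosseini et al. derive such a bound from their diameter. Since $g_\theta=\lim_n J_n^\theta/n$, it lies in $[-1,1]$ and is $1$-Lipschitz in $\theta$.

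The regret is measured against the best policy that knows $P$ and $\theta^\star$:

$$
\operatorname{Reg}(T)=J_T^{\theta^\star}(s_1)-\mathbb E\sum_{t=1}^Tr_{\theta^\star}(x_t).
$$

Monotonicity gives $J_T^{\theta^\star}(s_1)\le Tg_{\theta^\star}+D$. Throughout, $C$ and $c$ denote absolute constants, and $\widetilde{\mathcal O}$ hides only powers of $\log T$.

**Remark 3.2.** The hindsight optimum is unattainable. Forbid two consecutive acceptances, and let each round offer one reward uniform on $\{0,\frac12,1\}$. Suppose $\frac12$ follows a $0$. Accepting loses $\frac12$ in hindsight if $(1,0)$ comes next, and declining loses $\frac12$ if $0$ comes next. Every online policy therefore loses $\Omega(T)$.

## 4 Order: Learning under Budget-Type Constraints

### 4.1 Droppable Constraints and Their Width

Write $x\preceq x'$ if replacing an occurrence of $x'$ by $x$ in a feasible window always gives a feasible window. This is a preorder, which we extend coordinatewise to histories.

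**Definition 4.1.** An instance is *droppable* if every menu contains an idle action $\bot$ such that:

1. $\phi(\bot)=0$, the initial history is idle, and the idle window is feasible;
2. $\bot\preceq x$ for every $x$;
3. $(x_1,\ldots,x_w)\in\mathcal C$ implies $(x_2,\ldots,x_w,\bot)\in\mathcal C$.

Its *width* $m$ is the least number of $\preceq$-chains that cover $\mathcal X$.

A rolling budget on nonnegative costs has width one. The width remains one if we add request limits, or further budgets on the same cost over shorter windows. Separate budgets for $m$ providers have width at most $m$, as do exposure caps for $m$ categories.

**Lemma 4.2.** For every $P$, a droppable instance satisfies Assumption 3.1 with $\mathcal S=\{s:(s,\bot)\in\mathcal C\}$, with $D=3w$, and with $h_\theta$ nonincreasing. For every nonincreasing $h$,

$$
0\le\mathcal T_Mh(s)-h(F(s,\bot))\le1 .
$$

The proof is in Appendix B.1.

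### 4.2 Rare-Update Optimism over Sampled Plans

A *run* consists of a starting state, a feasible policy acting on fresh menus, and a bounded stopping time $\tau\ge0$. Whether $\tau\ge t$ is decided before the $t$-th menu is seen. The policy may be randomized. The *$h$-greedy* policy selects a maximizer in $\mathcal T_Mh(s)$, with a fixed rule for ties.

**Definition 4.3.** A pair $(g,h)$ is an $(\varepsilon,B)$-*plan* for reward $r$ with target $g^\star$ if $|g-g^\star|\le\varepsilon$ and every run of the $h$-greedy policy satisfies

$$
\mathbb E\sum_{t\le\tau}\bigl(g^\star-r(x_t)\bigr)\le\varepsilon\,\mathbb E\tau+B .
$$

Fix a $1/T$-net $\Theta$ of the unit ball with $|\Theta|\le(3T)^d$. Put

$$
\Sigma_t=I+\sum_{i<t}\phi(x_i)\phi(x_i)^\top,\qquad
\widehat\theta_t=\Sigma_t^{-1}\sum_{i<t}\phi(x_i)Y_i,
$$

and let $\beta=2+\sqrt{d\log(1+T)+2\log T}$. The learner proceeds in episodes. At the start $t_k$ of episode $k$:

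1. For each $\theta\in\Theta$, compute a pair $(g,h)$ from the first $t_k-1$ menus.
2. Among $\theta\in\Theta$ with $\|\theta-\widehat\theta_{t_k}\|_{\Sigma_{t_k}}\le\beta$, select the $\theta_k$ with the largest $g$. If there is none, select any $\theta_k\in\Theta$.
3. Follow its greedy policy. Start a new episode at the next round $t$ that is a power of two or has $\det\Sigma_t>2\det\Sigma_{t_k}$.

Every action lies in $A(s_t,M_t)$, so the learner is feasible on every sample path.

**Lemma 4.4.** Let $\theta\mapsto g_\theta\in[-1,1]$ be $1$-Lipschitz, and let $\varepsilon_n$ be nonincreasing. Suppose that for each $n<T$, with probability at least $1-T^{-2}$, the first $n$ menus yield $(\varepsilon_n,B)$-plans for all rewards $r_\theta$, $\theta\in\Theta$, with targets $g_\theta$. Then

$$
Tg_{\theta^\star}-\mathbb E\sum_{t=1}^Tr_{\theta^\star}(x_t)\le\widetilde{\mathcal O}(d\sqrt T+dB)+3\sum_{t=1}^T\varepsilon_{\lfloor t/2\rfloor}.
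$$

For a droppable instance, Step 1 can use the solution given by Lemma 4.2 for the empirical menu distribution.

**Theorem 4.5.** On every droppable instance of width $m$, this learner satisfies

$$
\operatorname{Reg}(T)=\widetilde{\mathcal O}\bigl(d\sqrt T+\sqrt{mT}+dw\bigr).
$$

The proofs are in Appendices B.2 and B.3. The bound does not depend on $K$, the size of the budget, or the distribution of costs.

## 5 Variance: Learning under General Constraints

Without a bound on the width, the decision rules at one history can be arbitrarily complex, and uniform convergence is unavailable. We instead evaluate each value iterate on fresh menus. To make this affordable, we estimate changes between iterates and limit how fast the iterates move.

### 5.1 Clipped Sweeps

The planner receives $n$ menus, a reward $r$ with $|r|\le1$, and parameters $D,\sigma,\iota\ge1$. Let $\ell=\lceil\log_2n\rceil+3$. Let $N$ be the largest power of two at most $n/(3\ell)$, and let $\Lambda$ be the power of two in $[48\ell D,96\ell D)$. Put

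$$
\alpha=\iota/N,\qquad v_{\min}=C_0\bigl(\ell\sigma\sqrt\alpha+\ell^4D\alpha^{2/3}\bigr),
$$

where $C_0$ is a large absolute constant. If $n<3\ell$ or $v_{\min}>1$, the planner returns $(0,0)$.

Otherwise it starts from $(g,h)=(0,0)$ and performs one *sweep* at each speed $v=4,2,1,\frac12,\ldots$ with $v\ge v_{\min}$. In a sweep, set $J=\Lambda/v$. Let $k$ be the smaller of $J$ and the least power of two that is at least $\alpha^{-1/3}$, and set $L=J/k$. Starting from $h_0=h$, compute for $j=0,\ldots,J-1$

$$
e_j=\begin{cases}
\widehat{\mathbb E}_{N}[\mathcal T_Mh_0], & j=0,\\[2pt]
e_{j-L}+\widehat{\mathbb E}_{N/k}[\mathcal T_Mh_j-\mathcal T_Mh_{j-L}], & j>0,\ L\mid j,\\[2pt]
e_{j-1}+\widehat{\mathbb E}_{N/J}[\mathcal T_Mh_j-\mathcal T_Mh_{j-1}], & \text{otherwise},
\end{cases}
$$

$$
h_{j+1}=h_j+\operatorname{clip}_{[-v,v]}(e_j-h_j-g).
$$

Here $\widehat{\mathbb E}_a$ averages over $a$ previously unused menus, and the same menus serve every state. The sweep ends with

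$$
g\leftarrow g+\frac{h_J(s_1)-h_0(s_1)}J,\qquad h\leftarrow h_J .
$$

**Theorem 5.1.** Suppose that some $g^\star\in[-1,1]$ and $h^\star$ satisfy $\operatorname{sp}(h^\star)\le D$ and $|\mathcal Th^\star-h^\star-g^\star|\le1/n$ on $\mathcal S$. Take $\sigma=\sqrt D$, or take $\sigma=1$ if $\operatorname{Var}_M[\mathcal T_Mh^\star(s)]\le1$ for all $s$. Let $\iota\ge\log(3|\mathcal S|n/\delta)$. With probability at least $1-\delta$, the output is an $(\varepsilon,7\ell D)$-plan with target $g^\star$, where

$$
\varepsilon=C\ell^5\Bigl(\sigma\sqrt{\iota/n}+D(\iota/n)^{2/3}\Bigr).
$$

The proof is in Appendix C.1. It uses nothing about windows, so it applies to any finite system with known dynamics and observed i.i.d. inputs.

### 5.2 Removing the Size of the Action Space

Theorem 5.1 still depends on $\log|\mathcal S|$. Finite memory removes this dependence through a ghost-sample argument. Draw a pool of $T^7$ menus from $P$, and let $P'$ be its empirical law. Let $\mathcal S'$ contain the histories in $\mathcal S$ whose entries all come from $s_1$ or from pool menus. The pool is used only in the analysis. Recall that $p=w\log K+d$.

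**Lemma 5.2.** Suppose $D,p\le T$ and $T$ exceeds an absolute constant. Then $\log|\mathcal S'|\le Cp\log T$. With probability at least $1-1/T$,

$$
\bigl|\mathbb E_{M\sim P'}\mathcal T_Mh_\theta(s)-h_\theta(s)-g_\theta\bigr|\le1/T\qquad\text{for all }s\in\mathcal S',\ \theta\in\Theta .
$$

**Theorem 5.3.** Under Assumption 3.1, the learner of Section 4.2, using clipped sweeps with $\iota=Cp\log T$ and $\sigma=\sqrt D$, satisfies

$$
\operatorname{Reg}(T)=\widetilde{\mathcal O}\bigl(d\sqrt T+\sqrt{DpT}+Dp^{2/3}T^{1/3}\bigr).
$$

On droppable instances of any width, taking $\sigma=1$ gives

$$
\operatorname{Reg}(T)=\widetilde{\mathcal O}\bigl(d\sqrt T+\sqrt{wT\log K}+wp^{2/3}T^{1/3}\bigr).
$$

The proofs are in Appendices C.2 and C.3.

## 6 Memory: Matching Lower Bounds

A window can store about $w\log K$ bits chosen by the learner. A constraint can make future rewards depend on how well those bits predict future menus.

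**Theorem 6.1.** The following statements hold with $d=1$ and known, noiseless rewards.

**(a)** Let $D\ge12$, $K\ge4$ and $T\ge(D+w^2)w\log_2K$. For every learner, some instance satisfying Assumption 3.1 has

$$
\operatorname{Reg}(T)\ge c\sqrt{DwT\log K}.
$$

**(b)** Let $n,\kappa\ge1$ be integers with $n\le(w-1)/(3\log T)$, $2^\kappa<K$ and $T\ge Cw\kappa$. For every learner, some droppable instance of width at most $n2^\kappa$ has

$$
\operatorname{Reg}(T)\ge c\sqrt{n\kappa T}.
$$

**Corollary 6.2.** Let $K\ge\max\{4,2^d+1\}$, and let $T$ exceed a fixed polynomial in $D$, $w$ and $\log K$. The minimax regret is:

- $\widetilde\Theta(d\sqrt T+\sqrt{DwT\log K})$ under Assumption 3.1, for $D\ge12$;
- $\widetilde\Theta(d\sqrt T+\sqrt{wT\log K})$ over droppable instances, for $w\ge1+3\log T$;
- $\widetilde\Theta(d\sqrt T+\sqrt{mT})$ over droppable instances of width at most $m$, for $m\le w$.

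The proofs are in Appendix D. Taking $D=12$, $K=4$ and $w\asymp T^{1/3}$ in part (a) gives regret $\Omega(T^{2/3})$. Thus bounded span alone does not permit $\sqrt T$ regret, and a bound on memory is essential.

## 7 Conclusion

Exact sliding-window constraints allow $\sqrt T$ regret against the optimal online policy for every query distribution satisfying Assumption 3.1. The cost of an unknown distribution is governed by the information a window can store and by how much one menu can change the future value. For a rolling budget, the order on costs removes the window from the leading term. For general constraints, both the window and the span enter that term, and the lower bounds show that neither can be removed.

# Supplementary Materials

## A Limitations and Extensions

The results are statistical. The algorithms enumerate histories and a parameter net, which takes time exponential in $w$ and $d$.

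We do not know whether the $T^{1/3}$ terms are necessary, so minimax optimality is established only beyond a polynomial horizon. The term $\sqrt{DdT}$ in Theorem 5.3 is unmatched when $d\gg w\log K$.

If one action draws on several linear budgets, the width can be unbounded. Theorem 5.3 still applies, but the hard instances of Theorem 6.1 are not linear budgets. Whether a fixed number of linear budgets admits a leading term independent of $w$ remains open.

## B Proofs for Section 4: Order

We first record notation used in all upper bounds. Fix a reward $r$ and a target $g^\star$. For a run, write

$$
\langle f\rangle=\mathbb E\sum_{t\le\tau}f(s_t),\qquad R=\mathbb E\sum_{t\le\tau}\bigl(g^\star-r(x_t)\bigr).
$$

For a function $h$, define its residual and its action gaps by

$$
\rho_h=|\mathcal Th-h-g^\star|,\qquad \gamma_t^h=\mathcal T_{M_t}h(s_t)-r(x_t)-h(s_{t+1})\ge0 .
$$

Taking conditional expectations and telescoping $h$ gives

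$$
\Bigl|\,\mathbb E\sum_{t\le\tau}\gamma_t^h-R\,\Bigr|\le\langle\rho_h\rangle+\operatorname{sp}(h).\tag{1}
$$

### B.1 Proof of Lemma 4.2

**Lemma B.1.** If $\operatorname{sp}(J_n)\le D_0$ for all $n$, then $\mathcal Th=h+g$ has a solution with $\operatorname{sp}(h)\le3D_0$. If $\mathcal T$ preserves nonincreasing functions, then $h$ can be chosen nonincreasing.

*Proof.* The sequence $\max J_n$ is subadditive and $\min J_n$ is superadditive. They have a common growth rate $g$, and Fekete's lemma gives $\min J_n\le ng\le\max J_n$. Hence $|J_n-ng|\le D_0$.

Let $u=\liminf_n(J_n-ng)$. Monotonicity and continuity give $\mathcal Tu\le u+g$. Therefore $\mathcal T^ju-jg$ decreases with $j$. It lies between $J_j-jg-D_0\ge-2D_0$ and $D_0$, so it converges to a solution $h$. Each operation in this construction preserves nonincreasing functions when $\mathcal T$ does. ∎

*Proof of Lemma 4.2.* Idling is feasible on $\mathcal S$, and condition 3 makes $\mathcal S$ closed under feasible moves. If $s'\preceq s$, then $A(s',M)\supseteq A(s,M)$ and $F(s',x)\preceq F(s,x)$. Thus $\mathcal T$ preserves nonincreasing functions, and $J_n$ is largest at $s_1$.

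From any state, $w-1$ idle rounds lead to $s_1$. Hence $J_n(s)\ge J_n(s_1)-(w-1)$, and Lemma B.1 applies.

In the last claim, the lower bound follows by choosing $\bot$. The upper bound follows from $r_\theta\le1$ and $h(F(s,x))\le h(F(s,\bot))$. ∎

### B.2 Proof of Lemma 4.4

We use three facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 11 and 12):

- With probability at least $1-1/T$, $\|\widehat\theta_t-\theta^\star\|_{\Sigma_t}\le\beta-1$ for all $t\le T$.
- $\sum_t\|\phi(x_t)\|_{\Sigma_t^{-1}}\le\sqrt{2dT\log(1+T)}$.
- Within episode $k$, $\|\cdot\|_{\Sigma_{t_k}^{-1}}\le\sqrt2\,\|\cdot\|_{\Sigma_t^{-1}}$.

There are $\mathcal O(d\log T)$ episodes, because $\det\Sigma_t\le(1+T)^d$.

Let $G_k$ be the event that the confidence bound holds at $t_k$ and all plans computed then are valid. It is determined at the start of the episode. Some $G_k$ fails with probability at most $2/T$, so failed episodes contribute at most $4$ in total.

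On $G_k$, the net point nearest $\theta^\star$ is eligible in Step 2. Therefore

$$
g_{\theta^\star}\le g_{\theta_k}+2\varepsilon_{t_k-1}+1/T .
$$

Also, $r_{\theta_k}(x)-r_{\theta^\star}(x)\le2\beta\|\phi(x)\|_{\Sigma_{t_k}^{-1}}$. Conditional on the past, the episode is a run of the selected greedy policy. Its expected contribution is therefore at most

$$
B+\mathbb E\sum_{t\text{ in episode }k}\Bigl(3\varepsilon_{t_k-1}+\frac1T+2\sqrt2\,\beta\|\phi(x_t)\|_{\Sigma_t^{-1}}\Bigr).
$$

Every round $t$ in the episode has $t_k-1\ge\lfloor t/2\rfloor$. Summing over episodes proves the claim. ∎

### B.3 Proof of Theorem 4.5

Consider the $[0,1]$-valued functions

$$
f_{\theta,\psi}(M)=\max_{x\in M}\{r_\theta(x)-\psi(x)\},
$$

where $\|\theta\|_2\le1$ and $\psi:\mathcal X\to[0,1]$ is nondecreasing with $\psi(\bot)=0$.

**Representation.** Fix a state $s$ and a nonincreasing $h$. Put

$$
\psi(x)=\min\{1,\ h(F(s,\bot))-h(F(s,x))\}
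$$

if $(s,x)\in\mathcal C$, and put $\psi(x)=1$ otherwise. This function is nondecreasing. An action with $\psi(x)=1$ cannot beat $\bot$, so

$$
\mathcal T_Mh(s)=h(F(s,\bot))+f_{\theta,\psi}(M).\tag{2}
$$

**Covering.** Fix $n$ menus and an integer $q\ge1$. Replace $\theta$ by a point in a $1/q$-net, and round the reward and $\psi$ down to multiples of $1/q$. Call the results $\bar r$ and $\bar\psi$. This changes $f_{\theta,\psi}$ by at most $3/q$.

Cover $\mathcal X$ by $m$ chains, each containing $\bot$. Let $U_{a,l}$ be the initial segment of chain $a$ on which $\bar\psi\le l/q$. The rounded function equals

$$
\max_{a\le m,\ 0\le l\le q}\Bigl\{\max_{x\in M\cap U_{a,l}}\bar r(x)-l/q\Bigr\}.
$$

As an initial segment grows, the vector of its inner maxima on the $n$ menus increases within $\{0,1/q,\ldots,1\}^n$. It thus takes at most $nq+1$ values. The class therefore has a sup-norm cover on these menus of radius $3/q$ and logarithmic size at most

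$$
d\log(3q)+m(q+1)\log(nq+1).
$$

Let $\widehat P$ be the empirical law of $n$ menus. Symmetrization, Dudley's entropy integral and McDiarmid's inequality give, with probability at least $1-T^{-2}$,

$$
\sup_{\theta,\psi}|(\widehat P-P)f_{\theta,\psi}|\le a_n:=C\sqrt{(d+m\log T)/n}.
$$

**Plans.** The empirical solution $(g,h)$ is nonincreasing and has span at most $3w$. By (2), $|\mathcal Th-h-g|\le a_n$. Iterating this inequality gives $|g-g_\theta|\le a_n$. By (1), the pair is a $(2a_n,3w)$-plan. For $n=0$, the pair $(0,0)$ is a $(2,0)$-plan. Lemma 4.4 completes the proof. ∎

## C Proofs for Section 5: Variance

### C.1 Proof of Theorem 5.1

The early-return cases are covered because $(0,0)$ is a $(2,0)$-plan. In the remaining case, put

$$
\eta=\frac D{3\Lambda}\in\Bigl(\frac1{288\ell},\frac1{144\ell}\Bigr].
$$

For large $C_0$, we have $\alpha\le1$, and every sweep satisfies $J\le N$ and $1/n\le\eta v$. All batch sizes are therefore integers. There are at most $\ell$ sweeps, each using at most $3N$ menus.

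We first prove a variance inequality and a concentration bound. Define

$$
V_{h,h'}(s)=\operatorname{Var}_M[\mathcal T_Mh(s)-\mathcal T_Mh'(s)],\qquad V^\star(s)=\operatorname{Var}_M[\mathcal T_Mh^\star(s)].
$$

**Lemma C.1.** If $\operatorname{sp}(h-h')\le\Delta$, then every run satisfies

$$
\langle V_{h,h'}\rangle\le2\Delta\bigl(R+2\langle\rho_h\rangle+\langle\rho_{h'}\rangle+\operatorname{sp}(h)+\Delta\bigr).
$$

*Proof.* Add a constant so that $f=h-h'$ takes values in $[0,\Delta]$. Then $X_t=\mathcal T_{M_t}h(s_t)-\mathcal T_{M_t}h'(s_t)$ also lies in $[0,\Delta]$. Write $\mathbb E_t$ for expectation before $M_t$ is revealed. We have

$$
X_t\le f(s_{t+1})+\gamma_t^h,\qquad \mathbb E_tX_t\ge f(s_t)-\rho_h(s_t)-\rho_{h'}(s_t).
$$

For $a,b\in[0,\Delta]$, we have $a^2-b^2\le2\Delta(a-b)_+$. Applying this twice gives

$$
V_{h,h'}(s_t)\le\mathbb E_tf(s_{t+1})^2-f(s_t)^2+2\Delta\bigl(\mathbb E_t\gamma_t^h+\rho_h(s_t)+\rho_{h'}(s_t)\bigr).
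$$

Sum up to $\tau$ and apply (1). ∎

Apply the lemma to $(h^\star,0)$, using $R\le2\mathbb E\tau$, $\rho_0\le2$ and $V^\star\le2V_{h^\star,0}+2$. This shows that, for either permitted choice of $\sigma$,

$$
\langle V^\star\rangle\le C(\sigma^2\mathbb E\tau+D^2).\tag{3}
$$

**Lemma C.2.** With probability at least $1-\delta$, every sweep that starts with $\operatorname{sp}(h_0)\le\Lambda$ satisfies, at all states and all $j<J$,

$$
|e_j-\mathcal Th_j|\le b:=C\bigl(\sqrt{\alpha U}+\Lambda\alpha^{2/3}\bigr),
$$

where

$$
U=V^\star+V_{h_0,h^\star}+k\sum_{i=1}^{k-1}V_{h_{iL},h_{(i-1)L}} .
$$

*Proof.* Fix a state and a sweep. Each averaged function is determined before its batch is read. Also,

$$
|\mathcal T_Mh_j-\mathcal T_Mh_{j'}|\le|j-j'|\,v .
$$

The error $e_j-\mathcal Th_j$ is a sum of three parts.

*Initial batch.* The averaged function has range at most $\Lambda+2$ and variance at most $2V^\star+2V_{h_0,h^\star}$. Bernstein's inequality bounds this part by $C(\sqrt{\alpha U}+\Lambda\alpha)$.

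*Batches at multiples of $L$.* These errors form a martingale with at most $N$ increments, each bounded by $2\Lambda/N$. Its total predictable variance is at most $U/N$. Apply the maximal inequality of Freedman (1975), with a union bound over the $\mathcal O(\log n)$ dyadic ranges of that variance. All partial sums are then at most $C(\sqrt{\alpha U}+\Lambda\alpha)$ in absolute value.

*Batches since the last multiple of $L$.* These exist only if $L>1$, in which case $k\ge\alpha^{-1/3}$. They contribute at most $N/k$ martingale increments, each bounded by $2\Lambda/N$. Azuma's inequality bounds this part by $C\Lambda\sqrt{\alpha/k}\le C\Lambda\alpha^{2/3}$.

The union bound covers at most $|\mathcal S|n^{C}$ events, which the choice of $\iota$ allows. ∎

*Proof of Theorem 5.1.* Fix a sample on which Lemma C.2 holds. All iterates and error bounds $b$ are now fixed functions. For a run and a speed $v$, define

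$$
W=R+2D+v\,\mathbb E\tau .
$$

Applying (1) to $h^\star$ gives

$$
R\ge-D-\eta v\,\mathbb E\tau\quad\text{for every run},\tag{4}
$$

$$
R\le D+\eta v\,\mathbb E\tau\quad\text{for every }h^\star\text{-greedy run}.\tag{5}
$$

In particular, $W\ge D+\frac v2\mathbb E\tau$.

We prove by induction that sweep number $i$ starts with

$$
|g-g^\star|\le v/4,\qquad \operatorname{sp}(h_0)\le6(i-1)D,\qquad \langle\rho_{h_0}\rangle\le6W\ \text{ for every run}.\tag{6}
$$

This holds initially, when $g=0$, $h_0=0$ and $v=4$. Assume it holds for the current sweep.

**Step 1: clipping controls the residuals.** Fix a state, and put $y_j=\mathcal Th_j-h_j-g$ and $z_j=h_{j+1}-h_j$. Since $\mathcal Th_{j+1}\le\mathcal Th_j+v$,

$$
y_{j+1}\le y_j+v-z_j .
$$

If $z_j=v$, then $y_{j+1}\le y_j$. If $z_j<v$, then $z_j\ge e_j-h_j-g\ge y_j-b$, and so $y_{j+1}\le b+v$. The symmetric statements hold from below. Hence $|y_j|\le\max\{|y_0|,b+v\}$, which gives

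$$
\rho_{h_j}\le\rho_{h_0}+b+2v\qquad(0\le j\le J).\tag{7}
$$

Moreover, suppose that $|h_J-h_0|<Jv$ at this state. Then some step has $z_j<v$ and some step has $z_j>-v$. It follows that

$$
|y_J|\le b+v .\tag{8}
$$

**Step 2: errors are small along good runs.** Every iterate has span at most $3\Lambda$. The differences in the sum defining $U$ have span at most $2\Lambda/k$, and $\operatorname{sp}(h_0-h^\star)\le\Lambda$.

By (6), (7) and $\Lambda\le96\ell W$, the bracket in Lemma C.1 is at most $C(\ell W+\langle b\rangle)$ for each of these pairs. Together with (3), this gives

$$
\langle U\rangle\le C\sigma^2\mathbb E\tau+Ck\Lambda\bigl(\ell W+\langle b\rangle\bigr).
$$

By Cauchy–Schwarz, $\langle\sqrt U\rangle\le\sqrt{\mathbb E\tau\,\langle U\rangle}$. Also, $\mathbb E\tau\le2W/v$ and $k\alpha\le2\alpha^{2/3}$. Thus the finite ratio $\chi=\langle b\rangle/W$ satisfies

$$
\chi\le C\,\frac{\sigma\sqrt\alpha+\Lambda\alpha^{2/3}}v+C\sqrt{\frac{\Lambda\alpha^{2/3}}v(\ell+\chi)}
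\le\frac C{C_0\ell}+C\sqrt{\frac{\ell+\chi}{C_0\ell^3}} .
$$

For large $C_0$, this forces $\chi\le1/(288\ell)$. Therefore

$$
\langle b\rangle\le\eta W\qquad\text{for every run}.\tag{9}
$$

**Step 3: two barrier functions.** Let $\xi=3\eta v=D/J$. Define

$$
\overline h(s)=\sup\bigl\{-R+\langle b\rangle-\xi\,\mathbb E\tau\bigr\},\qquad
\underline h(s)=\inf\bigl\{-R-\langle b\rangle+\xi\,\mathbb E\tau\bigr\}.
$$

The supremum is over all runs from $s$. The infimum is over $h^\star$-greedy runs from $s$.

By (9), the first expression is at most $-(1-\eta)R+2\eta D-2\eta v\,\mathbb E\tau$. The second is at least $-(1+\eta)R-2\eta D+2\eta v\,\mathbb E\tau$. Using (4), (5) and the empty run, we obtain

$$
0\le\overline h\le2D,\qquad-2D\le\underline h\le0 .
$$

Prepending one round to nearly extremal runs gives

$$
\mathcal T\overline h+b\le\overline h+g^\star+\xi,\qquad
\mathcal T\underline h-b\ge\underline h+g^\star-\xi .\tag{10}
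$$

**Step 4: comparison.** Put $a=g^\star-g$, so that $|a|+\xi\le v$. The update satisfies

$$
\min\{h_j+v,\ \mathcal Th_j-b-g\}\le h_{j+1}\le\max\{h_j-v,\ \mathcal Th_j+b-g\}.
$$

By (10) and monotonicity, induction on $j$ yields

$$
\min h_0+\underline h+j(a-\xi)\le h_j\le\max h_0+\overline h+j(a+\xi).
$$

At $j=J$, this becomes

$$
\min h_0-3D\le h_J-Ja\le\max h_0+3D .
$$

Hence $\operatorname{sp}(h_J)\le6iD$, and at every state

$$
|h_J-h_0-Ja|\le6\ell D\le Jv/8 .
$$

The updated gain is therefore within $v/8$ of $g^\star$. Also, $|h_J-h_0|\le3Jv/8$, so (8) applies at every state and gives

$$
\rho_{h_J}\le b+\tfrac54v .\tag{11}
$$

Let $W'=R+2D+\frac v2\mathbb E\tau$ be the quantity for the next speed. By (4), $v\,\mathbb E\tau\le4W'$, and so $W\le3W'$. Now (9) and (11) give

$$
\langle\rho_{h_J}\rangle\le(3\eta+5)W'\le6W' .
$$

This proves (6) for the next sweep.

**Step 5: the output.** In the last sweep, $v<2v_{\min}$. For an $h_J$-greedy run, all gaps $\gamma_t^{h_J}$ vanish. Equations (1), (9) and (11) give

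$$
R\le\eta(R+2D+v\,\mathbb E\tau)+\tfrac54v\,\mathbb E\tau+6\ell D .
$$

Thus $R\le2v\,\mathbb E\tau+7\ell D$, and the output is a $(4v_{\min},7\ell D)$-plan. Substituting $\alpha\le6\ell\iota/n$ completes the proof. ∎

### C.2 Proof of Lemma 5.2

Each entry of a history in $\mathcal S'$ can be specified by a position in $s_1$, or by a pool index and a position in that menu. There are at most $(KT^7+w)^{w-1}$ such specifications. This proves the bound on $|\mathcal S'|$.

Fix one specification and one $\theta\in\Theta$. Condition on the at most $w-1$ pool menus it names. This fixes the history $s$, and the other pool menus remain independent with law $P$. If $s\in\mathcal S$, the function $M\mapsto\mathcal T_Mh_\theta(s)$ has range at most $D+2$ and mean $h_\theta(s)+g_\theta$.

Apply Hoeffding's inequality and a union bound over specifications and $\Theta$. With probability at least $1-1/T$, every deviation is at most

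$$
(D+2)\Bigl(\frac w{T^7}+\sqrt{\frac{Cp\log T}{T^7}}\Bigr)\le\frac1T .\qquad∎
$$

### C.3 Proof of Theorem 5.3

Regret is at most $2T$, so we may assume the conditions of Lemma 5.2.

Generate the learner's menus by sampling pool indices independently and uniformly. With probability at least $1-T^{-5}$, the $T$ indices are distinct. Given distinct indices, the menus are i.i.d. from $P$. This change of experiment therefore alters the expected reward by $\mathcal O(1)$.

Condition on a pool for which Lemma 5.2 holds. The other pools contribute $\mathcal O(1)$. The menus are now i.i.d. from $P'$, and the history stays in $\mathcal S'$.

The planner's update at $s$ uses only $s$, its successors under sampled menus, and the gain estimate computed at $s_1$. The set $\mathcal S'$ contains $s_1$ and is closed under these moves. The output restricted to $\mathcal S'$ is thus exactly the output of the planner run on $\mathcal S'$. In particular, the learner need not know the pool.

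For each $\theta\in\Theta$, apply Theorem 5.1 to $(\mathcal S',P')$ with

$$
(g^\star,h^\star)=(g_\theta,h_\theta),\qquad\delta=T^{-2}|\Theta|^{-1}.
$$

The choice $\iota=Cp\log T$ is sufficient. On droppable instances, Lemma 4.2 permits $\sigma=1$. Lemma 4.4 now applies with $B=\mathcal O(D\log T)$ and

$$
\varepsilon_n=\widetilde{\mathcal O}\bigl(\sigma\sqrt{p/n}+D(p/n)^{2/3}\bigr),
$$

using the trivial plan when $n=0$. Summing gives

$$
\operatorname{Reg}(T)=\widetilde{\mathcal O}\bigl(d\sqrt T+dD+\sigma\sqrt{pT}+Dp^{2/3}T^{1/3}\bigr).
$$

Since $d\le p\le T$, the last term absorbs $dD$. In the droppable case, use $D=3w$ and $\sqrt{pT}\le\sqrt{wT\log K}+d\sqrt T$. ∎

## D Proofs for Section 6: Memory

Both constructions use Assouad's method in the following form.

**Lemma D.1.** Let $u$ be uniform on $\{\pm1\}^q$. Given $u$, each of $T$ independent rounds is a *test* with probability $\lambda$. A test reveals a uniform coordinate $j$ and a sign $y$ with mean $\delta u_j$. The law of the other rounds does not depend on $u$. Suppose

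$$
\delta=\tfrac18\sqrt{q/(\lambda T)}\le\tfrac12 .
$$

For any coordinate $j$, let $E$ be an event and $\widehat u_j$ a guess, both determined by the observations and independent randomness. Then

$$
\mathbb P(E,\ \widehat u_j\ne u_j)\ge\tfrac12\bigl(\mathbb P(E)-0.16\bigr).
$$

*Proof.* Let $u'$ differ from $u$ only at $j$. The relative entropy between the two observation laws is

$$
\frac{\lambda T}q\,\delta\log\frac{1+\delta}{1-\delta}\le\frac3{64}.
$$

By Pinsker's inequality, their total variation distance is below $0.16$. The two error probabilities on $E$ therefore sum to at least $\mathbb P_u(E)-0.16$. Average over $u$. ∎

Below, $u$ is divided into $n$ blocks $u_i\in\{\pm1\}^\kappa$, so that $q=n\kappa$. We take $\theta^\star=1$ and bound the regret averaged over $u$.

### D.1 Proof of Theorem 6.1(a)

Set $n=w-1$, $\kappa=\lfloor\log_2K\rfloor-1$ and $\lambda=6/D\le\frac12$. The condition on $T$ ensures

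$$
\delta\le\tfrac12,\qquad\delta w\le D/6,\qquad\lambda T\ge2,\qquad T\ge4w .
$$

**Instance.** Every action carries a mode $\mu\in\{0,1\}$, which is its feature and its reward. There are two kinds of menus.

- With probability $1-\lambda$, a block $i$ is drawn uniformly. The menu contains the *write* actions $(i,z,\mu)$, for all labels $z\in\{\pm1\}^\kappa$ and both modes.
- With probability $\lambda$, a test of bit $l$ in block $i$ is drawn, with sign $y$. The menu contains the two actions $(i,l,y,\mu)$.

The constraint determines the mode of the last action in a window. A write must repeat the preceding mode. A test must have $\mu=\mathbf 1\{z_l=y\}$, where $z$ is the latest label written for block $i$ within the window. If there is no such write, $z$ is the all-ones label. The initial history consists of tests with mode $0$. Every menu has at most $K$ actions and contains a feasible one.

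**Span.** Fix $|\theta|\le1$ and a policy started from $s'$. From another state $s$, copy its labels. The expected reward difference before the first test is at most $1/\lambda$.

Each test fixes the mode for an expected duration of at most $1/\lambda$, independently of its outcome. At a test in the first $w-1$ rounds, the two success probabilities differ by at most $\delta$. At later tests, the outcomes agree. Hence

$$
\operatorname{sp}(J_t^\theta)\le1/\lambda+\delta(w-1)\le D/3\qquad\text{for all }t .
$$

Assumption 3.1 follows from Lemma B.1.

**Regret.** Compare the learner with the policy that always writes $u_i$. If the tested block is present in the window and the learner's stored bit is wrong, this policy succeeds with probability higher by $\delta$. Otherwise the success probabilities agree.

For $t\ge w$, a given block is present with probability at least

$$
1-\bigl(1-\tfrac1{2n}\bigr)^n>0.39 .
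$$

By Lemma D.1, the tested bit is present and wrong with probability at least $0.1$. A test at a round $t\le T/2$ fixes the reward for at least $1/(2\lambda)$ rounds in expectation, since $\lambda T\ge2$. The average regret is therefore at least

$$
\sum_{w\le t\le T/2}\lambda\cdot0.1\,\delta\cdot\frac1{2\lambda}\ \ge\ cT\delta\ \ge\ c\sqrt{DwT\log K}.\qquad∎
$$

### D.2 Proof of Theorem 6.1(b)

**Instance.** Take $\lambda=1$. A test $(i,l,y)$ offers $\bot$ and, for each $z\in\{\pm1\}^\kappa$, an action with block $i$, label $z$ and reward

$$
\tfrac34+\tfrac14z_ly\in\{\tfrac12,1\}.
$$

A window is feasible if any two non-idle actions with the same block have the same label. With an idle initial history, this instance is droppable. Actions with the same block and label are interchangeable, so the width is at most $n2^\kappa$.

**Reduction to prediction.** With probability at least $1-Tne^{-(w-1)/n}\ge1-1/T$, every block arrives in every interval of $w-1$ rounds. Work on this event.

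Define a predictor that answers each test with the label the learner last played for that block. Before the block's first play, it uses the all-ones label. Its labels are determined before the current menu is seen.

Compare the two rewards in each round. They agree when the learner repeats its last label. The learner loses at least $\frac12$ when it idles. It gains at most $\frac12$ when it changes a label or plays a block for the first time.

Two consecutive plays of one block with different labels are at least $w$ rounds apart. The learner therefore idled on an arrival of that block between them. Each label change is thus offset by a distinct idle round, and the learner's total advantage is at most $n/2$. The exceptional event adds at most $1$ in expectation.

**Regret.** Always playing label $u_i$ is feasible. Relative to that policy, a wrong predicted bit loses $\delta/2$ in expectation. By Lemma D.1, the predicted bit is wrong with probability at least $0.4$. The average regret is therefore at least

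$$
\frac{T\delta}5-\frac n2-1=\frac{\sqrt{n\kappa T}}{40}-\frac n2-1\ \ge\ c\sqrt{n\kappa T},
$$

where the last inequality uses $T\ge Cw\kappa$. ∎

### D.3 Proof of Corollary 6.2

Since $K>2^d$, we have $p=\mathcal O(w\log K)$. For $T$ beyond a fixed polynomial, the $\sqrt T$ terms dominate in Theorems 4.5 and 5.3. This gives the upper bounds.

Lattimore and Szepesvári (2020, Theorem 24.1) prove regret $\Omega(d\sqrt T)$ for actions in $[-1,1]^d$, parameters in $\{\pm T^{-1/2}\}^d$ and standard Gaussian noise. Restrict the actions to the vertices and $0$, which leaves the optimum unchanged. Divide the actions by $\sqrt d$ and multiply the parameters by $\sqrt d$. For $T\ge d^2$, this is an unconstrained instance with one fixed menu, and it belongs to all three classes.

The remaining terms follow from Theorem 6.1, with the features padded by zeros. The first claim uses part (a). The second uses part (b) with

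$$
n=\Bigl\lfloor\frac{w-1}{3\log T}\Bigr\rfloor,\qquad\kappa=\lfloor\log_2K\rfloor-1 .
$$

The third uses part (b) with

$$
n=\min\Bigl\{\Bigl\lfloor\frac m2\Bigr\rfloor,\Bigl\lfloor\frac{w-1}{3\log T}\Bigr\rfloor\Bigr\},\qquad\kappa=1 .
$$

If this $n$ is zero, then $m=\mathcal O(\log T)$, and the $d\sqrt T$ lower bound suffices. ∎
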